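\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}{\mathbb{M}}

\begin{document}

\title{A short proof of the superlinear convergence of Newton's method\\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fernandes, Ferreira and Yuan proved that Newton's method on a Riemannian manifold converges locally and superlinearly to a singularity of a differentiable vector field, provided that the covariant derivative is continuous and invertible at that point. We derive their theorem from two first-order expansions in one normal chart. The proof uses no parallel transport and no bound on the spreading of geodesics, and the manifold need not be complete.
\end{abstract}

\section{Introduction}

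Many constrained optimization problems amount to finding a singularity, that is, a zero, of a vector field on a Riemannian manifold; see \cite{Absil2008,Boumal2023}. Newton's method is a basic algorithm for this task. Its convergence is usually analyzed under smoothness or Lipschitz-type conditions, which give a quadratic rate \cite{Adler2002,Dedieu2003,Ferreira2002,Smith1994}. Fernandes, Ferreira and Yuan \cite{FFY} showed that for a superlinear rate it is enough that the covariant derivative be continuous and invertible at the singularity.

Their proof compares different tangent spaces by parallel transport. It establishes the continuity of this transport through a parameter-dependent differential equation, and deduces a bound for the inverse of the covariant derivative. It then applies a covariant Taylor formula from \cite{Ferreira2002} and passes from tangent vectors to distances with the geodesic spreading constant of \cite{Dedieu2003}. The extensions to retractions \cite{BFF} and to semismooth vector fields \cite{OF} also rest on parallel transport and a spreading constant. Weigl and Schiela \cite{WS} obtain superlinear convergence in the wider setting of vector bundles over Banach manifolds, after developing a theory of Newton differentiability there.

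Short arguments are known for the quadratic rate, under more regularity than is assumed in \cite{FFY}. One can make second-order estimates in a chart \cite[Theorem~6.3.2]{Absil2008}, \cite{Manton2015}, or expand a three times differentiable cost function \cite{Sprecher}. One can also check that the derivative of the iteration mapping vanishes at the singularity \cite{Adler2002}, \cite[Section~6.3.1]{Absil2008}, \cite[Section~6.2]{Boumal2023}. In its usual form, this last computation differentiates the inverse of the covariant derivative. Under the hypotheses of \cite{FFY}, that inverse need not even be continuous away from the singularity.

In this paper we prove the theorem of \cite{FFY}, with no added hypothesis, as follows. In normal coordinates at the singularity, the Newton direction at $x$ is $-x$ to first order, and the exponential map is $(x,v)\mapsto x+v$ to first order. Hence the next iterate is $o(\|x\|)$. The ingredients have precedents. The vanishing derivative of the iteration mapping comes from the works just cited, which are the closest to ours. The comparison of the update with $x+v$ in a chart appears in \cite{Absil2008,Manton2015}. In linear spaces, the observation that the inverted operator need only be continuous at the solution is classical \cite[Section~10.2]{OR}. Our contribution is only to combine these ideas, so that the auxiliary results of \cite{FFY} and all second-order estimates become unnecessary.

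Section~2 fixes the notation and states the three textbook facts that we use. Section~3 contains the proof, and Section~4 comments on its scope.

\section{Basic definitions and facts}

Let $\m$ be a connected smooth Riemannian manifold of finite dimension, not necessarily complete. We write $d$ for its distance, $B_r(p)$ for the open metric ball, $\nabla$ for the Levi-Civita connection and $\exp$ for the exponential map. The \emph{covariant derivative} of a differentiable vector field $X$ at $p$ is the linear operator $\nabla X(p):w\mapsto\nabla_wX$ on $T_p\m$. The following facts are standard; see \cite[Chapters~4--6]{Lee}.

\begin{itemize}
\item[(F1)] The map $(p,w)\mapsto\exp_pw$ is defined and smooth on an open subset of $T\m$ containing the zero section, and $\exp_p0=p$.

\item[(F2)] Let $q\in\m$. The differential of $\exp_q$ at $0$ is the identity. For all small $r>0$, $\exp_q$ is a diffeomorphism from $\{x\in T_q\m:\|x\|<r\}$ onto $B_r(q)$, and $d(\exp_qx,q)=\|x\|$ for $\|x\|<r$.

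\item[(F3)] If $X$ is represented in a chart by $x\mapsto f(x)$, then $\nabla X$ is represented by the operators
\[
A(x)u=f'(x)u+\Gamma(x)\bigl(u,f(x)\bigr),
\]
where $\Gamma(x)$ is the bilinear map given by the Christoffel symbols.
\end{itemize}

As usual, a chart $\varphi$ represents a point $p$ by $\varphi(p)$ and a vector $w\in T_p\m$ by $d\varphi_p w$. Continuity of $\nabla X$ at $p$ means continuity of $A$ at $\varphi(p)$, which does not depend on the chart.

A sequence $\{p_k\}$ \emph{converges superlinearly} to $p_*$ if $p_k\to p_*$ and, for every $\varepsilon>0$, we have $d(p_{k+1},p_*)\le\varepsilon\, d(p_k,p_*)$ for all large $k$. When no term equals $p_*$, the latter condition says that $d(p_{k+1},p_*)/d(p_k,p_*)\to0$.

\section{Superlinear convergence of Newton's method}

Let $\Omega\subset\m$ be open, let $X:\Omega\to T\m$ be a differentiable vector field, and let $p_*\in\Omega$ satisfy $X(p_*)=0$. Newton's method iterates the mapping
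\[
N_X(p):=\exp_p\bigl(-\nabla X(p)^{-1}X(p)\bigr).
\]
We first examine a single step.

\begin{lemma}\label{le:step}
If $\nabla X$ is continuous at $p_*$ and $\nabla X(p_*)$ is invertible, then $N_X$ is defined on a neighborhood of $p_*$, and $d(N_X(p),p_*)=o\bigl(d(p,p_*)\bigr)$ as $p\to p_*$.
\end{lemma}

\begin{proof}
We work in the chart $\varphi=\exp_{p_*}^{-1}$ given by (F2), on a ball $B_r(p_*)\subset\Omega$. Write $x=\varphi(p)$, and let $f$ and $A$ represent $X$ and $\nabla X$.

Since $f(0)=0$, (F3) gives $f'(0)=A(0)$, so $f(x)=A(0)x+o(\|x\|)$. The invertible operators form an open set on which inversion is continuous. Hence $A(x)^{-1}$ exists for small $x$ and tends to $A(0)^{-1}$ as $x\to0$. The Newton direction is therefore represented by
\begin{equation}\label{eq:dir}
v(x):=-A(x)^{-1}f(x)=-\bigl[A(0)^{-1}+o(1)\bigr]\bigl[A(0)x+o(\|x\|)\bigr]=-x+o(\|x\|).
\end{equation}

The exponential map is represented by $E(x,v):=\varphi\bigl(\exp_p((d\varphi_p)^{-1}v)\bigr)$, which is defined and smooth near $(0,0)$ by (F1). We have $E(x,0)=x$ by (F1), and $E(0,v)=\varphi(\exp_{p_*}v)=v$ by (F2). Both partial derivatives of $E$ at $(0,0)$ are thus the identity, so
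\begin{equation}\label{eq:exp}
E(x,v)=x+v+o(\|x\|+\|v\|).
\end{equation}

By \eqref{eq:dir}, for small $x$ we have $\|v(x)\|\le2\|x\|$, and so $(x,v(x))$ lies in the domain of $E$. Then $N_X(p)$ is defined and is represented by $E(x,v(x))$. Now (F2), \eqref{eq:exp} and \eqref{eq:dir} give
\[
d(N_X(p),p_*)=\|E(x,v(x))\|=\|x+v(x)\|+o(\|x\|)=o(\|x\|).
\]
This is the claim, because $\|x\|=d(p,p_*)$.
\end{proof}

Iterating this estimate yields the main theorem of \cite{FFY}.

\begin{theorem}\label{th:main}
Let $X$ be a differentiable vector field on an open set $\Omega\subset\m$, and let $p_*\in\Omega$ be a point at which $X$ vanishes and $\nabla X$ is continuous and invertible. Then there is $\delta>0$ such that, for every $p_0\in B_\delta(p_*)$, the iteration
\begin{equation}\label{eq:NM}
p_{k+1}=\exp_{p_k}\bigl(-\nabla X(p_k)^{-1}X(p_k)\bigr),\qquad k=0,1,\ldots,
\end{equation}
defines a sequence that stays in $B_\delta(p_*)$ and converges superlinearly to $p_*$.
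\end{theorem}

\begin{proof}
By Lemma~\ref{le:step}, there is a ball $B_\delta(p_*)\subset\Omega$ on which $N_X$ is defined and $d(N_X(p),p_*)\le\frac12d(p,p_*)$. So $N_X$ maps this ball into itself, the sequence is well defined, and $d(p_k,p_*)\le2^{-k}\delta\to0$. Lemma~\ref{le:step} then gives $d(p_{k+1},p_*)=o\bigl(d(p_k,p_*)\bigr)$.
\end{proof}

The proof used only first-order information at $p_*$, so both $\exp$ and $\nabla X$ may be replaced by approximations. A \emph{$C^1$ retraction} is a $C^1$ map $(p,w)\mapsto R_pw\in\m$, defined near the zero section of $T\m$, such that $R_p0=p$ and the differential of $R_p$ at $0$ is the identity. For smooth retractions and $L=\nabla X$, the next statement is \cite[Theorem~1]{BFF}.

\begin{corollary}
Let $X$ be a vector field on $\Omega$ that vanishes at $p_*\in\Omega$ and is differentiable at that point, with $\nabla X(p_*)$ invertible. Let $L(p):T_p\m\to T_p\m$, $p\in\Omega$, be linear operators such that $L$ is continuous at $p_*$ and $L(p_*)=\nabla X(p_*)$. Then, for every $C^1$ retraction $R$, the conclusion of Theorem~\ref{th:main} holds with \eqref{eq:NM} replaced by $p_{k+1}=R_{p_k}\bigl(-L(p_k)^{-1}X(p_k)\bigr)$.
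\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{le:step}, let $A$ represent $L$ and let $E$ represent $R$. Then $A(x)\to A(0)=f'(0)$, which gives \eqref{eq:dir}. The map $E$ is $C^1$, satisfies $E(x,0)=x$, and has the identity as its partial derivative in $v$ at $(0,0)$, which gives \eqref{eq:exp}. The rest of the argument is unchanged.
\end{proof}

\section{Final remarks}

The final section of \cite{FFY} asks for an extension to infinite dimension. Superlinear convergence on Banach manifolds has since been treated in \cite{WS}. The argument above gives a direct answer as well, since it uses no compactness. Facts (F1)--(F3) hold on every smooth metrizable Hilbert manifold whose Riemannian metric induces the given topology of each tangent space; see \cite[Chapters~IV, VII and~VIII]{Lang}. Inversion of bounded operators is continuous on its open domain. Hence Theorem~\ref{th:main} and its proof remain valid word for word on such manifolds, with differentiability taken in the sense of Fr\'echet, continuity of $\nabla X$ in the operator norm, and invertibility meaning a bounded inverse.

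Like the statement in \cite{FFY}, Theorem~\ref{th:main} gives no explicit value for $\delta$. Explicit convergence criteria require quantitative information about the field and the manifold, and for these the intrinsic methods of \cite{Dedieu2003,Ferreira2002} remain useful.

\end{document}
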